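# Exact Recovery by Truncated $\ell_1$ Minimization via a Finite Union Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the Gaussian recovery theorem of Wang and Yin for truncated basis pursuit. If recovery fails, then sampling the coordinates of the error produces a small integer vector on which the sensing matrix is abnormally small. There are few such vectors, and one Gaussian integral rules out each of them. The proof needs no Kashin–Garnaev–Gluskin inequality, Gaussian comparison theorem, singular value estimate, or $\varepsilon$-net.

The failure probability $e^{-c_0(n-m)}$ printed in the original theorem is false in general. Under the original sparsity condition, we obtain a bound below $e^{-(m-d)}$, where $d$ is the number of detected entries. A matching lower bound shows that our estimate implies the printed one, up to the constant $c_0$, in every case where the printed one is true.

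**Key words.** compressed sensing, truncated basis pursuit, null space property, Maurey's empirical method.

**AMS subject classifications.** 94A12, 60B20, 90C25.

## 1 Introduction and Contributions

A basic task of compressive sensing is to recover a sparse $\bar x\in\mathbb R^n$ from $b=A\bar x\in\mathbb R^m$, where $m<n$. The iterative support detection (ISD) method of Wang and Yin [14] guesses a part $I$ of the support, puts $T=I^C$, and solves

$$(\text{Truncated BP})\qquad \min_x\ \|x_T\|_1\quad\text{s.t.}\quad Ax=b. \tag{1}$$

The choice $I=\emptyset$ is ordinary basis pursuit (BP). As in [14], we assume $d:=|I|<m$. We write

$$M:=m-d,\qquad N:=n-d,\qquad \kappa:=\frac{M}{1+\log(N/M)}. \tag{2}$$

Call $A$ a *Gaussian sensing matrix* if it is standard Gaussian (its entries are i.i.d. standard normal), or if it has rank $m$ and $AB=0$ for a standard Gaussian $B\in\mathbb R^{n\times(n-m)}$. The rank condition is implicit in [14], where $B$ spans the null space $\mathcal N(A)$.

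The main recovery result, [14, Theorem 3.2], concerns such an $A$ and fixed $T$ and $\bar x$. It asserts that there are absolute constants $c,c_0>0$ for which

$$1\le\|\bar x_T\|_0<k(d):=c\kappa \tag{3}$$

makes $\bar x$ the unique solution of (1) with probability greater than $1-e^{-c_0(n-m)}$. Its proof follows Zhang [15] and quotes the theorem of Kashin [7] and Garnaev–Gluskin [5], which carries all the difficulty.

We prove directly that (1) recovers all $\bar x$ with $\|\bar x_T\|_0\le k$ simultaneously, except with probability at most $(Ck/\kappa)^{M/2}$. Under (3), this is less than $e^{-(m-d)}$, which gives the printed probability whenever $n-m=O(m-d)$. Outside that range the printed probability can be false, for instance when $n=m^2$. We show that our bound then has the correct order, so only the false cases of the original statement are lost.

The sampling step is Maurey's empirical method [12]. The closest earlier works are those of Oliveira [11, Lemma 5.1] and Lecué and Mendelson [9, Lemma 2.7 and Theorem B], and the computation in our Lemma 3.1 is theirs. They use the fact that the sample is *sparse*, and must then bound the matrix from below on a continuum of sparse vectors. We use the fact that the sample is an *integer* vector, which removes that step.

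Lattice points have related precedents in Makovoz's proof of the Garnaev–Gluskin bound [10] (cited from memory) and in the random rounding of Klartag and Livshyts [8]. The projection that removes the detected columns appears in [1].

Section 2 outlines the argument and removes the truncation, and Section 3 completes the proof. Section 4, which that proof does not use, settles the probability exponent. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2 Proof Framework

The argument has three steps.

1. A failed recovery gives a null vector $v\ne0$ with $\|v\|_1\le2\sqrt k\,\|v\|_2$.
2. Sampling from $v$ gives an integer vector of $\ell_1$ norm at most $\kappa$ that is nearly a null vector.
3. A union bound shows that such an integer vector is unlikely to exist.

We begin with two standard reductions.

**The two matrix models.** Whether $\bar x$ uniquely solves (1) depends on $A$ only through $\mathcal N(A)$. In both models, this is a random $(n-m)$-dimensional subspace with an orthogonally invariant law, and there is only one such law. We may therefore take $A$ to be standard Gaussian.

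**The detected columns.** Almost surely the column submatrix $A_I$ has rank $d$. Choose $Q\in\mathbb R^{M\times m}$, depending only on $A_I$, whose rows form an orthonormal basis of $\operatorname{range}(A_I)^\perp$. Since $A_T$ is independent of $A_I$, the matrix

$$G:=QA_T\in\mathbb R^{M\times N}$$

is standard Gaussian. We have $Gv=0$ exactly when $A_Tv\in\operatorname{range}(A_I)$, and $A_I$ is injective. Hence

$$\eta\mapsto\eta_T\quad\text{is a linear bijection from }\mathcal N(A)\text{ onto }\mathcal N(G). \tag{4}$$

## 3 Theoretical Analysis

### 3.1 From Null Vectors to Integer Vectors

The first lemma holds for every matrix. We write $e_1,\dots,e_N$ for the coordinate vectors.

**Lemma 3.1.** *Let $G\in\mathbb R^{M\times N}$, let $Gv=0$ with $\|v\|_1=1$, and let $s\ge1$ be an integer. There are $z\in\mathbb Z^N$ with $\|z\|_1=s$ and an index $j$ such that*

$$\frac{\|Gz\|_2}{\|z\|_2}\le\frac{\|Ge_j\|_2}{\sqrt s\,\|v\|_2}.$$

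*Proof.* Let $Ge_j$ be a longest column of $G$. Let $z$ be the sum of $s$ independent random vectors, each equal to $\operatorname{sign}(v_i)e_i$ with probability $|v_i|$. No cancellation occurs, so $\|z\|_1=s$. Each summand has mean $v$, so its image under $G$ has mean zero. Therefore

$$\mathbb E\|z\|_2^2\ge\|\mathbb Ez\|_2^2=s^2\|v\|_2^2,\qquad 
\mathbb E\|Gz\|_2^2=s\sum_i|v_i|\,\|Ge_i\|_2^2\le s\|Ge_j\|_2^2.$$

Thus $s\|v\|_2^2\|Gz\|_2^2-\|Ge_j\|_2^2\|z\|_2^2$ has nonpositive mean, and it is nonpositive for some outcome $z$. □

### 3.2 A Gaussian Estimate for Two Fixed Vectors

**Lemma 3.2.** *Let $G\in\mathbb R^{M\times N}$ be standard Gaussian, with $N\ge2$. For any unit vectors $u,w\in\mathbb R^N$ and any $\delta>0$,*

$$\mathbb P\big(\|Gu\|_2\le\delta\|Gw\|_2\big)\le(2\delta)^M.$$

*Proof.* Choose a unit vector $u'\perp u$ with $w\in\operatorname{span}(u,u')$. Then $g=Gu$ and $h=Gu'$ are independent standard Gaussian vectors, and $\|Gw\|_2^2\le\|g\|_2^2+\|h\|_2^2$ by Cauchy–Schwarz. On the event in question, the exponent below is therefore nonnegative, and the probability is at most

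$$\mathbb E\exp\Big(\frac{\|g\|_2^2+\|h\|_2^2-\delta^{-2}\|g\|_2^2}{4}\Big)=\Big(\frac{2}{\sqrt{1+\delta^{-2}}}\Big)^M\le(2\delta)^M.$$

Here we used $\mathbb Ee^{a\xi^2}=(1-2a)^{-1/2}$ for a standard normal $\xi$ and $a<1/2$. □

### 3.3 Exact Recovery by Truncated $\ell_1$ Minimization

Put $C:=32e^8$ and $c:=e^{-2}/C$.

**Theorem 3.1.** *Let $A$ be a Gaussian sensing matrix, let $T$ be fixed, and let $k\ge1$ be an integer. Except on an event of probability at most*

$$U_k:=(Ck/\kappa)^{M/2},$$

*every $\bar x$ with $\|\bar x_T\|_0\le k$ is the unique solution of (1) for $b=A\bar x$. In particular, with probability greater than $1-e^{-(m-d)}$, this holds for every $\bar x$ satisfying (3).*

*Proof.* We may assume $\kappa\ge1$, since otherwise $U_k>1$. Set

$$s:=\lfloor\kappa\rfloor\ge\kappa/2,\qquad \delta:=\sqrt{8k/\kappa},\qquad \mathcal Z:=\{z\in\mathbb Z^N:0<\|z\|_1\le\kappa\}.$$

*Step 1.* Suppose that recovery fails for some $\bar x$ with $\|\bar x_T\|_0\le k$. Then a feasible $x\ne\bar x$ has $\|x_T\|_1\le\|\bar x_T\|_1$. By (4), $v:=(x-\bar x)_T$ is a nonzero vector in $\mathcal N(G)$. With $S:=\operatorname{supp}(\bar x_T)$,

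$$0\ge\|\bar x_T+v\|_1-\|\bar x_T\|_1\ge\|v\|_1-2\|v_S\|_1\ge\|v\|_1-2\sqrt k\,\|v\|_2.$$

*Step 2.* Rescale $v$ so that $\|v\|_1=1$. Then $1/(\sqrt s\,\|v\|_2)\le2\sqrt{k/s}\le\delta$. Lemma 3.1 provides $z,e_j\in\mathcal Z$ with

$$\|Gz\|_2/\|z\|_2\le\delta\|Ge_j\|_2. \tag{5}$$

*Step 3.* To count $\mathcal Z$, let $t:=M/(eN)<1/e$. Then $t^{-\kappa}=e^M$ and $\log\frac{1+t}{1-t}\le\frac{2t}{1-t^2}\le et$, so

$$|\mathcal Z|\le t^{-\kappa}\sum_{z\in\mathbb Z^N}t^{\|z\|_1}=e^M\Big(\frac{1+t}{1-t}\Big)^N\le e^{2M}.$$

By Lemma 3.2, the probability that some pair in $\mathcal Z$ satisfies (5) is at most $e^{4M}(2\delta)^M=U_k$.

Finally, $k<c\kappa$ gives $U_k<e^{-M}$. □

If $d_c:=|I\cap\operatorname{supp}(\bar x)|$ counts the correct detections, then $\|\bar x\|_0=\|\bar x_T\|_0+d_c$. The sparsity condition thus also reads $\|\bar x\|_0<k(d)+d_c$, which is the second form given in [14].

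Steps 2 and 3 work for every real $k\ge1$. Taking $k=k(d)\ge1$ shows that, with probability at least $1-e^{-M}$,

$$\|v\|_1\ge2\sqrt{k(d)}\,\|v\|_2\qquad\text{for all }v\in\mathcal N(G).$$

So the argument also proves the Kashin–Garnaev–Gluskin inequality on which [14] relies.

## 4 Sharpness of the Failure Probability

### 4.1 A Matching Lower Bound

For a fixed $\bar x$, let $f(\bar x)$ be the probability that it is not the unique solution of (1).

**Theorem 4.1.** *There is an absolute constant $K\ge2$ such that, if $N\ge KM$ and $1\le k:=\|\bar x_T\|_0\le\kappa$, then*

$$f(\bar x)\ge\Big(\frac{k}{25\kappa}\Big)^{M/2}.$$

The proof finds a large ball in the convex hull of the columns outside the support. This is an estimate of Gluskin [6], which we reprove. Such a ball is also used to obstruct recovery in [9, Theorem C].

*Proof.* Let $g_j$, $j\in T$, be the columns of $G$, and let $\varphi$ be the density of a standard normal $\xi$. Put

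$$S:=\operatorname{supp}(\bar x_T),\quad R:=T\setminus S,\quad r:=N/M,\quad \rho:=\sqrt{\log(er)}=\sqrt{M/\kappa}.$$

Since $k\le\kappa\le M$, we have $|R|\ge N-M\ge M$.

We claim that $P:=\operatorname{conv}\{\pm g_j:j\in R\}$ contains the centered Euclidean ball of radius $\rho$ with probability at least $1/2$. The polar of $P$ is

$$\{y:|\langle g_j,y\rangle|\le1\text{ for all }j\in R\},$$

which is almost surely bounded. If $P$ does not contain the ball, the polar has a vertex $y$ with $\|y\|_2>1/\rho$.

Each candidate vertex is determined by $M$ columns and $M$ signs, so there are at most $2^M\binom NM\le(2er)^M$ candidates. Condition on the columns defining one of them, and suppose that its norm exceeds $1/\rho$. There are at least $N-2M$ other constraints, and it violates them independently, each with probability at least

$$p:=\mathbb P(|\xi|>\rho)\ge\varphi(\rho+1)=r^{-1/2-o(1)}\qquad(r\to\infty).$$

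Thus $P$ fails to contain the ball with probability at most $\big(2er\,e^{-p(r-2)}\big)^M$. This is at most $1/2$ for $r\ge K$ when $K$ is large enough, which proves the claim.

Now let $\sigma_i:=\operatorname{sign}(\bar x_i)$ and $a:=\sqrt{k/\kappa}\le1$. The vector $g:=k^{-1/2}\sum_{i\in S}\sigma_ig_i$ is standard Gaussian and independent of $P$. Hence, with probability at least

$$\tfrac12\big(2a\varphi(1)\big)^M\ge(a/5)^M,$$

the set $P$ contains the ball and $g\in[-a,a]^M$.

On this event, $\|\sqrt k\,g\|_2\le a\sqrt{kM}=k\rho$. Therefore $\sum_{i\in S}\sigma_ig_i=\sum_{j\in R}u_jg_j$ for some $u$ with $\|u\|_1\le k$. By (4), some nonzero $\eta\in\mathcal N(A)$ has $\eta_S=-\sigma_S$ and $\eta_R=u$. For small $\varepsilon>0$,

$$\|(\bar x+\varepsilon\eta)_T\|_1=\|\bar x_T\|_1-\varepsilon k+\varepsilon\|u\|_1\le\|\bar x_T\|_1,$$

so $\bar x$ is not the unique solution. □

### 4.2 The Exponent $n-m$

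Take $d=0$, $n=m^2$, and $\bar x=e_1$. Then $\kappa=m/(1+\log m)$, so for any choice of $c>0$, condition (3) holds once $m$ is large. Yet for any $c_0>0$ and all large $m$, Theorem 4.1 gives

$$f(\bar x)\ge(25m)^{-m/2}>e^{-c_0(m^2-m)}.$$

The probability printed in [14, Theorem 3.2] is therefore false in both matrix models. The error comes from the form of the Kashin–Garnaev–Gluskin theorem quoted there, whose exponent has the dimension of the subspace in place of its codimension.

Theorem 3.1 contains all the valid cases, in the following sense.

**Corollary 4.1.** *Let $\bar x$ satisfy (3) with $c=e^{-2}/C$, and put $k=\|\bar x_T\|_0$. If $f(\bar x)<e^{-c_0(n-m)}$, then*

$$U_k<e^{-c_1(n-m)},\qquad c_1:=\min\{1/K,\ c_0/9\}.$$

*Proof.* If $N<KM$, then $n-m<KM$, and so $U_k<e^{-M}<e^{-(n-m)/K}$.

Otherwise, let $q:=Ck/\kappa<e^{-2}$. Since $25C<e^{16}<q^{-8}$, we have $k/(25\kappa)=q/(25C)>q^9$. Theorem 4.1 now gives $U_k^9\le f(\bar x)<e^{-c_0(n-m)}$. □

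## 5 Comparison with Earlier Proofs

After the reduction (4), any proof of Gaussian recovery for BP applies to (1). The table lists what the main routes to the sparsity level (3) require.

| Route | Ingredients |
|---|---|
| Almost Euclidean sections [14, 15] | The Kashin–Garnaev–Gluskin theorem |
| Restricted isometry [1, 3] | Concentration, a net for each support, extension from the nets, and a theorem deriving recovery from restricted isometry |
| Escape through a mesh [13], [2, §15.2.1] | Gordon's comparison theorem, Gaussian concentration, and a Gaussian width estimate |
| Small-ball method [9] | Maurey sampling, an empirical process bound over all sparse vectors, and a separate bound on column norms |
| Section 3 | Maurey sampling, one Gaussian integral, and a geometric series |

The least-squares dual certificate [4] also gives a short proof. It treats one signal and uses on the order of $k\log N$ measurements, so it does not reach (3) when $M$ is proportional to $N$.

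The saving in Section 3 is that the only estimate needed for the random matrix concerns two fixed vectors. Comparing their images directly also removes the need for a separate bound on column norms, and it produces the sharp dependence $(k/\kappa)^{M/2}$. Gordon's method gives much better numerical constants; those in [14] are unspecified.

## 6 Concluding Remarks

Gaussian recovery by truncated BP follows from a union bound over the integer points of an $\ell_1$ ball. For $N\ge KM$ and $1\le k\le\kappa$, the failure probability lies between $(k/(25\kappa))^{M/2}$ and $(Ck/\kappa)^{M/2}$. This holds both for a single signal with $\|\bar x_T\|_0=k$ and for all such signals at once.

As in the original theorem, $T$ is fixed before $A$ is drawn. The sets produced by ISD depend on $A$. A further union bound covers all detected sets of size $d$ at the cost of a factor $\binom nd$, but it does not establish convergence of the ISD iteration.
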